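# How Close Can WL-Separable Graphs Be? The Resolution of the Doubly Stochastic Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

The doubly stochastic (DS) distance between two graphs vanishes exactly when the Weisfeiler-Leman (WL) test fails to separate them, and the FSW-GNN architecture is known to be bi-Lipschitz for this distance. Such a guarantee keeps two outputs only as far apart as the inputs are. We ask how close two WL-separable graphs can be. For $N$ vertices the answer is $2^{-\Theta(N)}$, even for graphs of maximum degree three and for planar graphs. It becomes $(2N/T)^{-\Theta(T)}$ for graphs separated within $T\le N$ iterations, and $2^{-\Theta(g+\log N)}$ for graphs with at most $g\le N$ independent cycles. These rates come from a single formula, which is tight up to a constant in the exponent for every size, depth, degree and cycle rank. It follows that every low-distortion embedding nearly collapses some WL-separable pair. It also follows that every bounded WL-invariant model that is Lipschitz in the vertex features is DS-Lipschitz, at a cost given by the same formula.

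## 1 Introduction

Message Passing Neural Networks (MPNNs) can separate two graphs only if the WL test does, and suitably designed MPNNs attain this limit [2, 3]. The resulting outputs, however, may be too close for the separation to be of any use [4].

Sverdlov, Davidson, Dym and Amir [1] addressed this problem with FSW-GNN, an MPNN that is bi-Lipschitz with respect to the DS metric and the Tree Mover's Distance (TMD) [5]. Such a theorem bounds the gap between two outputs from below by a product of two numbers. The first is the lower Lipschitz constant, whose estimation is posed as an open problem in [1]. The second is the distance between the inputs, and it seems to have received no attention. We ask:

> *How small can the DS distance between two WL-separable graphs be?*

Since real features can be perturbed arbitrarily little, the question is first of all about featureless graphs. For the TMD used in [1] it is trivial, because that distance is then integer-valued up to scale. The DS distance is the value of a linear program, and has no such integrality.

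We show that it can be exponentially small, find the order of the exponent, and identify cycles as the cause. We then extend the result to graphs with real features and derive two consequences for MPNNs.

### 1.1 Related Works

**The DS metric.** The equivalence between WL and fractional isomorphism is due to Tinhofer [6] and to Ramana, Scheinerman and Ullman [7]. Our main theorem is a quantitative form of it. Grohe [8] proposed the associated distance as a similarity measure. Böker [9] related a normalized version to tree homomorphism densities by compactness, and a link to MPNNs was made in [10]. We know of no earlier estimate of its least positive value, apart from the lower bound $2^{-O(N^2\log N)}$ that Cramer's rule gives for a linear program of this size.

**Quantitative stability.** Distortion bounds for sorting-based multiset embeddings appear in [11]. The stability of convex relaxations of graph matching has been studied under spectral assumptions [12] and for random inputs [13]. Breitung, Gervens and Grohe [14] bound the integrality gaps of different, nonconvex relaxations.

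**Techniques.** Our first construction chains the gadget of Cai, Fürer and Immerman [15], used as a one-way switch as by Grohe [16]. Its doubling of fractional values parallels the linear programming gap for Horn-SAT of Guruswami and Zhou [17]. Our lower bound borrows Hopcroft's "smaller half" idea [18], applied to errors in place of running time. The treatment of trees and cycles has an exact precursor in Tinhofer's theorem that their fractional automorphisms are averages of automorphisms [6].

## 2 Problem Setting

**Graphs.** Graphs are simple and undirected, with vertex features $x_v\in\Omega\subseteq\mathbb R^d$. *Featureless* graphs carry one fixed feature at every vertex. The *cycle rank* is the number of edges, minus the number of vertices, plus the number of components. We write $\mathcal G(N,\Delta,g)$ for the graphs with at most $N$ vertices, maximum degree at most $\Delta$, and cycle rank at most $g$.

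**The WL test.** Set $c^0_v=x_v$. Let $c_v^t$ be the pair consisting of $c^{t-1}_v$ and the multiset of the values $c^{t-1}_u$ on the neighbors of $v$. We write $G\sim_T\tilde G$ if the two multisets of colors $c^T$ agree. Otherwise the graphs are *separated by $T$ iterations*. A $T$-layer MPNN gives equal outputs whenever $G\sim_T\tilde G$.

**The DS metric.** For two graphs with $n$ vertices and adjacency matrices $A,\tilde A$, let

$$
\rho_{\rm DS}(G,\tilde G)=\frac1n\min_S\Big(\|AS-S\tilde A\|_1+\sum_{u,v}S_{uv}\|x_u-\tilde x_v\|_1\Big).
$$

Here $S$ is doubly stochastic and the matrix norm is entrywise. This is the metric of [1], normalized as in the proofs there. For graphs of different sizes we only need that it is at least $1$. We call $\|AS-S\tilde A\|_1$ the *residual* of $S$.

**Definition (Resolution).** The *resolution* $\delta(N,T,\Delta,g)$ is the least DS distance between two featureless graphs in $\mathcal G(N,\Delta,g)$ that are separated by $T$ iterations.

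Throughout, $N,\Delta\ge3$ and $T,g\ge1$ are integers.

## 3 Main Contributions

We first exhibit exponentially close graphs, then determine the resolution in all regimes, and finally treat real features.

**Exponentially close graphs.** Two triangles and a hexagon form the standard WL-equivalent pair. They become separable once a suitable vertex is singled out. We single it out through a chain of gadgets, which the WL test crosses without loss, but in which the fractional cost of a mismatch halves at every stage.

**Theorem 3.1.** (Proof in Appendix A.1) *For every $k\ge1$ there are connected featureless graphs $G_k,\tilde G_k$ with $n=12k+7$ vertices, maximum degree $3$ and cycle rank $6k+1$, which are separated by $4k+3$ iterations and satisfy*

$$\rho_{\rm DS}(G_k,\tilde G_k)\le 2^{1-k}/n.$$

*There are also WL-separable featureless planar graphs with $23k+7$ vertices and maximum degree at most $9$, at distance at most $(2/3)^k$.*

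**The resolution.** Define

$$
m=\min\{N,g\},\qquad \tau=\min\{T,m\},\qquad \beta=\min\{\Delta,\,2m/\tau\},\qquad \kappa=\beta^{\tau}.
$$

Up to constants, $\tau$ is the number of stages that fit in the graph and $\log\beta$ is the logarithm of the gain per stage. Note that $\beta\ge2$.

**Theorem 3.2.** (Proof in Appendices A.1–A.4) *There is an absolute constant $C$ such that, for all $N,T,\Delta,g$,*

$$(N\kappa)^{-C}\le\delta(N,T,\Delta,g)\le (N\kappa)^{-1/320}.$$

Taking the unconstrained parameters large gives the following cases.

| Constraint besides size | $\log(1/\delta)$ |
|---|---|
| None, or degree at most $3$ | $\Theta(N)$ |
| Separated by $T\le N$ iterations | $\Theta(T\log(2N/T))$ |
| The same, with degree at most $3$ | $\Theta(T+\log N)$ |
| Cycle rank at most $g\le N$ | $\Theta(g+\log N)$ |

In particular, separable forests are at distance at least $N^{-O(1)}$, however many iterations it takes to separate them. For graphs of equal size, using the Frobenius, spectral or cut norm changes $\log(1/\delta)$ only by $O(\log N)$.

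The lower bound rests on two ideas. We track the mass that $S$ places between vertices of different WL colors. Bounding its growth by a power of $N$ per iteration would give only $N^{-O(N)}$. We show that the growth depends only on the *smaller* parts of the classes that split, and these cannot be large very often.

Second, trees and paths need not be processed one iteration at a time. A maximum principle locates all pendant trees at once, and a discrete wave equation handles all paths. The total loss is polynomial, and what remains has $O(g)$ vertices.

**Real features.** Below the resolution, a small DS distance is always explained by a small change of features.

**Theorem 3.3.** (Proof in Appendix A.4) *There is an absolute constant $C$ such that the following holds with $K=(N\kappa)^C$. Let $G,\tilde G\in\mathcal G(N,\Delta,g)$ satisfy $\rho:=\rho_{\rm DS}(G,\tilde G)<1/K$. Then one can move each feature by at most $K\rho$ in $\ell_1$, to a value already occurring in $G$ or $\tilde G$, so that the resulting graphs are not separated by $T$ iterations.*

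The constant $K$ does not depend on $d$ or $\Omega$. By Theorem 3.2, the threshold $1/K$ is optimal up to the value of $C$.

## 4 Separation, Stability, and Bi-Lipschitz MPNNs

The *distortion* of an embedding is the ratio of its upper and lower Lipschitz constants. One might expect low distortion to rule out nearly identical outputs on WL-separable graphs. For the DS metric it forces them.

**Corollary 4.1.** *Let $F$ be any embedding of the featureless graphs with $n=12k+7$ vertices and maximum degree at most $3$, with distortion $D$ for $\rho_{\rm DS}$. For any two such graphs $G',G''$ with different numbers of edges,*

$$\|F(G_k)-F(\tilde G_k)\|\le D\,2^{-k}\,\|F(G')-F(G'')\|.$$

*Proof.* The entries of $A'S-SA''$ sum to twice the difference of the edge counts, so $\rho_{\rm DS}(G',G'')\ge2/n$. Now apply Theorem 3.1. ∎

For example, with $727$ vertices and $D\le100$, this separable pair is mapped to outputs whose gap is below $10^{-16}$ times the effect of deleting any one edge.

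Our second consequence concerns the upper Lipschitz bound of [1]. It holds for a very general class of models, and we can quantify its cost.

**Corollary 4.2.** *Let $F$ map $\mathcal G(N,\Delta,g)$ to a normed space, with $F(G)=F(\tilde G)$ whenever $G\sim_T\tilde G$. Suppose that its image has diameter at most $\Lambda$, and that on each fixed graph a change of features changes $F$ by at most $\Lambda\max_v\|x_v-x'_v\|_1$. Then $F$ is $2\Lambda(N\kappa)^C$-Lipschitz for $\rho_{\rm DS}$. This is optimal up to the value of $C$.*

*Proof.* If $\rho\ge1/K$, use the diameter bound. Otherwise apply Theorem 3.3 and pay $\Lambda K\rho$ for each of the two graphs.

For optimality, take a pair $G_0,\tilde G_0$ attaining $\delta$. Let $F(G)=1$ if the featureless graph underlying $G$ is $\sim_T$-equivalent to $G_0$, and $F(G)=0$ otherwise. The hypotheses hold with $\Lambda=1$, and the Lipschitz constant is at least $1/\delta$. ∎

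## 5 Conclusion

We determined the resolution of the DS metric up to a constant in the exponent. It is polynomial for bounded depth or for $O(\log N)$ independent cycles, and exponentially small in general. On unrestricted graphs, preserving this metric and visibly separating all WL classes are therefore conflicting goals.

These results concern the metric, and do not estimate the distortion of a particular FSW-GNN. We have not optimized the constants, and the exact base of the exponential remains open.

## A Proofs

For a matrix $M$ and index sets $I,J$, we write $M(I,J)=\sum_{u\in I,v\in J}M_{uv}$.

### A.1 Exponentially close graphs

In each construction the two graphs share a vertex set, divided into *cells*. The matrix $S$ is block diagonal, with a symmetric Markov chain on each cell. We list only the moves, and the remaining probability is that of staying put. On a pair $\{+,-\}$, a *$p$-flip* changes the sign with probability $p$.

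Suppose each vertex $z$ of a cell $Z$ has exactly one neighbor $\pi(z)$ in a cell $X$, the same in both graphs. The chain on $Z$ *projects* to the chain on $X$ if

$$S(z,\pi^{-1}(x))=S_{\pi(z),x}\qquad\text{for all }z\in Z,\ x\in X.$$

This says that the $(Z,X)$ block of $AS-S\tilde A$ vanishes. By symmetry, so does the $(X,Z)$ block.

A vertex set is *identified at time $t$* if its two copies together form a union of color classes of $c^t$.

**Proof of Theorem 3.1.** Both constructions have cells $\{x_i^+,x_i^-\}$ for $0\le i\le k$, carrying $p_i$-flips with $p_k=1/2$. Consecutive pairs are joined by stages described below.

Attach a leaf to $x_0^+$, fixed by $S$. Add a cell $W$ of four vertices, two adjacent to $x_k^+$ and two to $x_k^-$. Put a perfect matching on $W$, which closes two triangles in $G$ and a hexagon in $\tilde G$.

Give $W$ the uniform chain. It projects to the $\frac12$-flip, and multiplying it by a permutation matrix on either side leaves it unchanged. So the blocks involving $W$ contribute nothing to the residual. The row and column of the leaf contribute $2p_0$ each. If all chains within the stages project correctly, the residual is therefore $4p_0$.

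Once $x_k^-$ and its two neighbors in $W$ are identified, one more iteration separates the graphs, because these neighbors are adjacent only in $G$.

*Degree three.* Stage $i$ has four cells $\{a^\pm\}$, $\{b^\pm\}$, $\{z^{s,t}:s,t=\pm\}$ and $\{y^\pm\}$. Its edges are

$$x_i^sa^s,\quad x_i^sb^s,\quad a^sz^{s,t},\quad b^tz^{s,t},\quad z^{s,t}y^{s\cdot t},\quad y^sx_{i+1}^s.$$

Let $p_i=2^{i-k-1}$. The $a$- and $b$-cells carry $p_i$-flips, and the $y$-cell carries a $2p_i$-flip. On the $z$-cell, change only the first sign with probability $p_i$, and only the second with probability $p_i$. The product of the signs then changes with probability $2p_i=p_{i+1}$. Hence all projections hold, and the residual is $2^{1-k}$. Each graph is connected, with $12k+7$ vertices and $18k+7$ edges.

The vertex $x_0^-$ is the only one of degree $2$, so it is identified at time $1$. Starting from $x_i^-$, four iterations identify in turn:

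1. $\{a^-,b^-\}$, the neighbors of $x_i^-$ other than the preceding $y^-$;
2. $\{z^{+,-},z^{-,+}\}$, the vertices with exactly one neighbor in that set;
3. $y^-$, the only vertex adjacent to both of these;
4. $x_{i+1}^-$, the remaining neighbor of $y^-$.

Thus $x_k^-$ is identified at time $4k+1$, and the graphs are separated at time $4k+3$.

*Planar graphs.* Stage $i$ has three hubs. They are joined to the adjacent pairs by paths of length two, with these multiplicities.

| | $x_i^+$ | $x_i^-$ | $x_{i+1}^+$ | $x_{i+1}^-$ |
|---|---|---|---|---|
| $h_1$ | 2 | 0 | 3 | 1 |
| $h_2$ | 1 | 1 | 0 | 4 |
| $h_3$ | 0 | 2 | 3 | 1 |

The stage is planar even with the edges $x_i^+x_i^-$ and $x_{i+1}^+x_{i+1}^-$ added: draw the pentagon $h_1,x_i^+,x_i^-,h_3,x_{i+1}^+$ with $h_2$ and $x_{i+1}^-$ inside. Gluing planar graphs along an edge preserves planarity, so both graphs are planar.

Let $p=p_i=\frac12(2/3)^{k-i}\le\frac13$. On the hubs, use probability $p$ for $h_1\leftrightarrow h_2$ and $h_2\leftrightarrow h_3$, and $p/2$ for $h_1\leftrightarrow h_3$.

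The six midpoints on the side of $x_i$ form one cell, and the other twelve form another. Each midpoint has a hub and a sign. In both cells, move the hub by its chain and, if it changes, choose a uniform midpoint of the cell at the new hub. In the second cell, also move with probability $3p/8$ to each midpoint with the same hub and the opposite sign.

These chains are symmetric, move with total probability at most $21p/8<1$, and project to the hub chain. In the first cell the sign changes with probability $p$ from every state. In the second, the probabilities of a sign change are

$$2p\cdot\tfrac34\ \text{ at }h_2,\qquad p+\tfrac p8+\tfrac{3p}8\ \text{ at }(h_1,+),\qquad \tfrac{3p}8+\tfrac{9p}8\ \text{ at }(h_1,-),$$

and likewise at $h_3$. All equal $3p/2=p_{i+1}$, so the residual is $2(2/3)^k$.

The vertices $x_0^\pm$ are identified by their degrees. Every cell is then eventually identified, by its distance from them. If $x_i^+$ and $x_i^-$ are identified, then so is $h_2$, the only hub of the stage at distance two from both. Its distances to $x_{i+1}^\pm$ in turn tell these two apart. Hence the graphs are separable. ∎

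Larger degrees allow a larger gain per stage.

**Lemma A.1.** *For $q\ge4$ and $k\ge1$ there are featureless graphs, each with at most $6kq^2$ vertices, at most $6kq^2$ edges and maximum degree at most $2q+2$, that are separated by $2k+2$ iterations and have distance at most $q^{-k}$.*

*Proof.* Take groups of $q$ vertices: a group $O$, groups $X_i^\pm$ for $0\le i\le k$, and groups $Z_i^j$ for $0\le i<k$ and $j\in\{0,1,q-1,q\}$. Add the following edges.

- Join $Z_i^j$ to $X_i^+$ by a $j$-regular bipartite graph, and to $X_i^-$ by a $(q-j)$-regular one.
- Match $Z_i^j$ perfectly to $X_{i+1}^+$ if $j\in\{0,q\}$, and to $X_{i+1}^-$ otherwise. Match $O$ perfectly to $X_0^+$.
- In $G$, put a $q$-cycle on each of $X_k^\pm$. In $\tilde G$, put a $2q$-cycle alternating between them.

There are $q(6k+3)$ vertices and $4kq(q+1)+3q$ edges. The groups $X_0^\pm$ are identified by their degrees $2q+1$ and $2q$. From $X_i^\pm$, one iteration identifies each $Z_i^j$ and another identifies $X_{i+1}^\pm$. So the graphs are separated at time $2k+2$.

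Let $S=S_0\otimes J$, where $J$ is the $q\times q$ matrix with entries $1/q$. If $B,\tilde B$ record the degrees between groups, then $AS-S\tilde A=(BS_0-S_0\tilde B)\otimes J$.

Let $S_0$ fix $O$ and act on $X_i^\pm$ as a $p_i$-flip, with $p_i=q^{i-k}/2$. On the indices $j$ of stage $i$, use probability $qp_i$ for $0\leftrightarrow1$ and $q-1\leftrightarrow q$, and $p_i(2q-2)/(q-2)$ for $1\leftrightarrow q-1$. Both probabilities are at most $1/2$.

From any $j$, the expected next index is $(1-p_i)j+p_i(q-j)$. This makes the blocks between $Z_i$ and $X_i$ vanish. The chain also projects to a $qp_i$-flip on $X_{i+1}^\pm$, and the uniform chain on $X_k^\pm$ cancels the final block. Only $O$ contributes, giving residual $4qp_0=2q^{1-k}$. Divide by the number of vertices. ∎

**Proof of the upper bound in Theorem 3.2.** Comparing the $N$-vertex graphs with one edge and with no edges gives $\delta\le2/N\le N^{-1/3}$. It therefore suffices to show $\delta\le\kappa^{-1/160}$.

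If $\tau<20$, this follows from $\kappa\le(2N)^{19}\le N^{38}$. Otherwise let $k=\lfloor\tau/20\rfloor\ge\tau/40$.

- If $\beta<16$, the first pair of Theorem 3.1 is admissible, since $12k+7\le\tau$. It gives $\delta\le2^{-k}\le\beta^{-k/4}$.
- If $\beta\ge16$, let $q=\lfloor\sqrt\beta\rfloor$. Then $2q+2\le q^2\le\Delta$, $6kq^2\le m$ and $2k+2\le T$. Lemma A.1 gives $\delta\le q^{-k}\le\beta^{-k/4}$.

In both cases $\delta\le\kappa^{-1/160}$. ∎

### A.2 Error growth under WL iterations

Let $G,\tilde G$ have $n$ vertices each, and let $S$ be doubly stochastic with residual $\varepsilon$. On the disjoint union $U$ of their vertex sets, put

$$\mathbf A=\begin{pmatrix}A&0\\0&\tilde A\end{pmatrix},\qquad M=\begin{pmatrix}0&S\\S^\top&0\end{pmatrix},\qquad L=I-M,\qquad R=\mathbf AM-M\mathbf A.$$

Then $\|R\|_1=2\varepsilon$, and each entry of $R$ is at most $\varepsilon$ in absolute value. Since $M$ is symmetric and stochastic,

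$$\langle h,Lf\rangle=\tfrac12\sum_{u,v}M_{uv}\,(h(u)-h(v))(f(u)-f(v)).\tag{1}$$

A *coloring* is any function $c$ on $U$. Its *leak* is $\frac12\sum_{c(u)\ne c(v)}M_{uv}$, the mass that $S$ places between different colors. We say that $S$ *respects* $c$ if the leak is zero.

**Lemma A.2.** *If $c$ has leak $\ell<1$, then each color occurs equally often in the two graphs. Moreover, some doubly stochastic $S'$ respects $c$ and has residual at most $\varepsilon+4n\ell$.*

*Proof.* Comparing row and column sums shows that the two counts of a color differ by at most $\ell$. Hence they are equal.

Delete the entries between different colors. In each remaining square block, the vectors $a,b$ of row and column deficits have the same sum $\sigma$. If $\sigma>0$, add $ab^\top/\sigma$ to the block. The result satisfies $\|S-S'\|_1\le2\ell$, and multiplication by $A$ or $\tilde A$ increases this norm by a factor of at most $n$. ∎

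**Proposition A.3.** *Suppose that the degrees are at most $\Delta$ and that $S$ respects the initial coloring $c^0$. Suppose that exactly $r\ge1$ of the first $T$ iterations strictly refine the partition of $U$. Then the leak of $c^T$ is at most*

$$4n^2\,9^r\min\{\Delta,7n/r\}^{6r}\,\varepsilon.$$

If no iteration refines the partition, the leak is of course zero.

*Proof.* Let $\mathcal P_t$ be the partition given by $c^t$, and $\ell_t$ its leak. The refining iterations are the first $r$, so $\ell_T=\ell_r$.

For $t\ge1$, choose a largest class of $\mathcal P_t$ inside each class of $\mathcal P_{t-1}$ and call it *heavy*. The other classes are *light*, as are all classes of $\mathcal P_0$. Let $s_t$ be the total size of the light classes of $\mathcal P_t$, and set $a_t=\min\{\Delta,s_t\}$. Then $a_t\ge1$ for $t\le r$.

*One iteration.* Fix $t<r$. For each light $P\in\mathcal P_t$, let $f_P=\mathbf A1_P$. These functions are nonnegative and constant on the classes of $\mathcal P_{t+1}$, and $\sum_Pf_P\le a_t$.

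If $u,v$ share a class of $\mathcal P_t$ but not of $\mathcal P_{t+1}$, then some $f_P$ distinguishes them. This is clear for $t=0$. For $t\ge1$ they have equal neighbor counts in each class of $\mathcal P_{t-1}$, so equal counts in all light classes would force equal counts in the heavy ones.

Obtain $h_P$ from $f_P$ by subtracting, on each class of $\mathcal P_t$, the value of $f_P$ on its heavy subclass. Then $|h_P|\le a_t$, and $h_P$ is supported on at most $s_{t+1}$ vertices. Hence $\|\mathbf Ah_P\|_\infty\le a_ta_{t+1}$.

Consider $\sum_P(h_P(u)-h_P(v))(f_P(u)-f_P(v))$. Within a class of $\mathcal P_t$ it equals $\sum_P(f_P(u)-f_P(v))^2$, which is at least $1$ for newly separated pairs. For all other pairs it is at least $-4a_t^2$. By (1),

$$\sum_P\langle h_P,Lf_P\rangle\ge \ell_{t+1}-\ell_t-4a_t^2\ell_t.$$

On the other hand, $Lf_P=\mathbf AL1_P+R1_P$. Also $\|L1_P\|_1=2M(P,U\setminus P)$, so $\sum_P\|L1_P\|_1\le4\ell_t$. Therefore

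$$\sum_P\langle h_P,Lf_P\rangle\le4a_ta_{t+1}\ell_t+2a_t\varepsilon.$$

Together these give $\ell_{t+1}+\varepsilon\le9a_t^2a_{t+1}(\ell_t+\varepsilon)$. Since $\ell_0=0$ and $a_0\le2n$,

$$\ell_r\le4n^2\,9^r\Big(\prod_{t=1}^ra_t\Big)^3\varepsilon.\tag{2}$$

*All iterations.* If two light classes from different times $t\ge1$ intersect, the later one is contained in the earlier one and has at most half its size. So the light classes with size in $[2^j,2^{j+1})$ are pairwise disjoint, and the square roots of their sizes sum to at most $2n\,2^{-j/2}$. Thus

$$\sum_{t=1}^r\sqrt{s_t}\le\sum_{j\ge0}2n\,2^{-j/2}\le7n.$$

The AM–GM inequality gives $\prod_{t=1}^r a_t\le(7n/r)^{2r}$. This product is also at most $\Delta^r$. Substitute in (2). ∎

### A.3 Removing trees and paths

**Proposition A.4.** *There is an absolute constant $C_0$ with the following property. Let $G,\tilde G\in\mathcal G(N,\Delta,g)$ have $n$ vertices each and initial coloring $c^0$. If some $S$ respects $c^0$ and has residual less than $(N\kappa)^{-C_0}$, then $G\sim_T\tilde G$.*

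*Proof.* We maintain a coloring and a matrix $S$ respecting it, with residual $\varepsilon$. Call a function on $U$ *cheap* if its leak is at most $N^{O(1)}\varepsilon$. All implied constants are absolute.

Whenever we find a cheap function, we append it to the coloring and replace $S$ using Lemma A.2. This happens seven times. So for large $C_0$ every leak encountered is below $1$, and the residual grows by a total factor of $N^{O(1)}$.

We have two ways to prove cheapness. By Proposition A.3 with $T=1$, the number of neighbors in a union of color classes is cheap. By (1), a function $f$ whose values are fractions with denominators at most $n$ has leak at most $n^4\langle f,Lf\rangle$.

**Step 1: average degrees.** Append the degree. Now $M$ commutes with the degree matrix, so the Laplacian $Q=\operatorname{diag}(\deg)-\mathbf A$ satisfies

$$QL=LQ+R.\tag{3}$$

For any function $w$ and any edge $uv$ with $w(u)>w(v)$,

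$$w(u)-w(v)\le\sum_{z:\,w(z)\ge w(u)}(Qw)(z),\tag{4}$$

because the right side is the sum of the drops of $w$ along all edges leaving this level set.

Let $\bar d(u)$ be the average degree of the component of $u$, and let $w=L\bar d$. Since $Q\bar d=0$, (3) gives $\|Qw\|_1\le2n\varepsilon$. By (4), $w$ varies by at most $2n^2\varepsilon$ on each component. We have $L\deg=0$, and $\bar d-\deg$ sums to zero on each component. Hence

$$\langle\bar d,L\bar d\rangle=\langle\bar d-\deg,w\rangle\le4n^4\varepsilon.$$

So $\bar d$ is cheap. Append it.

**Step 2: a height function.** On a component containing a cycle, let $f$ be the distance to the 2-core, the largest subgraph of minimum degree at least two. On a tree component, let $f$ be the average distance to the vertices of that component, minus the minimum of this average. Thus $0\le f\le n$, and $f$ vanishes somewhere in each component.

Put $b=\min\{2,\bar d\}-\deg$, so that $Lb=0$. Then

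$$Qf\ge b,\qquad\text{with equality wherever }f>0.\tag{5}$$

Indeed, in a component with a cycle we have $\bar d\ge2$. There $Qf=2-\deg$ off the core, and $Qf=\deg_{\rm core}-\deg$ on it. In a tree with $\nu$ vertices, the distance $d_z$ to a vertex $z$ satisfies $Qd_z=2-\deg-2\cdot1_z$. Averaging over $z$ gives $Qf=2-2/\nu-\deg=b$.

Let $w=Lf$. If $w(u)>0$, then $f(u)>0$, so (5) gives

$$(LQf)(u)=\big(L(Qf-b)\big)(u)\le0.$$

By (3), $(Qw)(u)\le(Rf)(u)$ at every such $u$. By (4), $w$ drops by at most $\|Rf\|_1\le2n\varepsilon$ along any edge starting where $w>0$. Each component has a vertex with $w\le0$, so $w\le2n^2\varepsilon$ everywhere. Hence $\langle f,Lf\rangle\le4n^4\varepsilon$. Append $f$.

Let $Z=\{f=0\}$. On a tree component $f$ is strictly convex along paths, so $Z$ meets that component in one vertex or two adjacent vertices. In all components, the rest of the graph consists of trees hanging from $Z$, and $f$ strictly increases away from $Z$. Write $\operatorname{ch}(u)$ for the children of $u$ in these trees, and $n_u$ for its number of descendants, including itself.

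**Step 3: pendant trees.** Define the *type* of $u$ recursively as its color together with the multiset of types of its children. We show by induction on $n_u+n_v$ that

$$M_{uv}\le2\varepsilon\,n_un_v\qquad\text{whenever }u,v\text{ have different types.}\tag{6}$$

If their colors differ, then $M_{uv}=0$. Otherwise $f(u)=f(v)$. Since $S$ respects $f$, each $u'\in\operatorname{ch}(u)$ satisfies

$$R_{u'v}=M_{uv}-M(u',\operatorname{ch}(v)),$$

and the same holds with $u,v$ exchanged.

For some type, the sets $I\subseteq\operatorname{ch}(u)$ and $J\subseteq\operatorname{ch}(v)$ of children of that type have different sizes, say $|I|>|J|$. Summing the identities over $I$ and $J$ gives

$$
\begin{aligned}
M_{uv}\le(|I|-|J|)M_{uv}&\le M(I,\operatorname{ch}(v))-M(J,\operatorname{ch}(u))+2\varepsilon\\
&\le M(I,\operatorname{ch}(v)\setminus J)+2\varepsilon.
\end{aligned}
$$

Every pair in the last sum has different types. By induction the right side is at most $2\varepsilon(n_u-1)(n_v-1)+2\varepsilon$, which proves (6). Append the type.

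**Step 4: paths and cycles.** Append the number of neighbors in $Z$. Let $B$ be the set of vertices of $Z$ with at least three such neighbors, and let $Y=Z\setminus B$. Append the number of neighbors in $Y$, denoted $\deg_Y$. Call the current coloring $c$.

The components of the graph induced on $Y$ are paths and cycles. For $u\in Y$ choose a two-sided sequence $(u_i)_{i\in\mathbb Z}$ with $u_0=u$, as follows. On a cycle it goes around the cycle. On a path $p_1,\dots,p_k$ it repeats the pattern $p_1,\dots,p_k,p_k,\dots,p_1$. The sequence is unique up to $i\mapsto-i$, and has period at most $2n$. The *word* of $u$ is $(c(u_i))_i$, up to this reversal.

The matrix $\hat A=\mathbf A|_Y+\operatorname{diag}(2-\deg_Y)$ satisfies $(\hat Ah)(u_i)=h(u_{i-1})+h(u_{i+1})$. Its commutator with $M|_Y$ is $R|_Y$. So for $u,v\in Y$, the function $\sigma(i,j)=M_{u_iv_j}$ satisfies

$$|\sigma(i+1,j)+\sigma(i-1,j)-\sigma(i,j+1)-\sigma(i,j-1)|\le\varepsilon.$$

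For $s,t\ge0$, sum the expression inside the absolute value over $(i,j)=(s'+t'+1,s'-t')$, with $0\le s'<s$ and $0\le t'<t$. The sum telescopes to an approximate form of the parallelogram identity for the wave equation:

$$|\sigma(s+t,s-t)+\sigma(0,0)-\sigma(s,s)-\sigma(t,-t)|\le st\,\varepsilon.\tag{7}$$

If the words of $u,v$ differ, there are $0\le s,t\le4n^2$ with $c(u_s)\ne c(v_s)$ and $c(u_t)\ne c(v_{-t})$. Then $\sigma(s,s)=\sigma(t,-t)=0$. Since $\sigma\ge0$, (7) gives $M_{uv}\le16n^4\varepsilon$. Append the word, with a dummy value outside $Y$.

**Step 5: the kernel.** Call a path component of $Y$ *long* if it has at least three vertices. Such a path lies in the 2-core, so each of its ends has exactly one neighbor in $B$. For an end $u$, let $u^*$ be the other end.

The *kernel* $H$ is the graph induced on $B$ and its neighbors in $Z$, with the edge $uu^*$ added for every long path. Its degrees are at most $\Delta$. Its vertex set is a union of color classes, so $S$ restricts to a doubly stochastic matrix between its parts in $G$ and $\tilde G$.

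A vertex of $B$ with $e\ge3$ neighbors in $Z$ accounts for at most $1+e\le4(e-2)$ kernel vertices. Over the 2-core of either graph, the nonnegative numbers $\deg_{\rm core}-2$ sum to at most $2g$. Each part of the kernel therefore has at most $\min\{n,8g\}\le8m$ vertices.

The word of an end determines the length of its path. Hence the added edges contribute to the commutator only the entries $M_{u^*v}-M_{uv^*}$, where $u,v$ are ends of long paths with the same number $k$ of vertices. Applying (7) to $u^*,v$ with $s=t=k$ bounds each such entry by $k^2\varepsilon/2$ in absolute value. So the residual on the kernel is at most $N^{O(1)}\varepsilon$.

If the kernel is nonempty, apply Proposition A.3 to it, with $T+1$ iterations starting from the current coloring. Here $r\le\min\{T+1,16m\}\le16\tau$. For $r\ge1$,

$$\min\{\Delta,56m/r\}^{r}\le(28\beta\tau/r)^r\le\beta^{16\tau}\exp(28\tau).$$

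Since $\kappa\ge2^\tau$, the leak is at most $(N\kappa)^{O(1)}\varepsilon$, which is below $1$ for large $C_0$. By Lemma A.2, the kernel's WL colors $c_H^{T+1}$ occur equally often in its two parts.

**Step 6: restoring the graphs.** We use the following fact, which is immediate by induction. Suppose that a label $\lambda^0(v)$ determines the initial color of $v$. Suppose also that $\lambda^{t+1}(v)$ determines both $\lambda^t(v)$ and the multiset of labels $\lambda^t$ on the neighbors of $v$, by rules common to both graphs. Then $\lambda^T(v)$ determines $c_v^T$.

First consider the graph induced on $Z$, colored by types. Define $\lambda^t(v)$ to be:

- $c_H^{t+1}(v)$, if $v$ is in the kernel;
- the unordered pair $\{(i,c_H^t(p_1)),\,(k+1-i,c_H^t(p_k))\}$, if $v=p_i$ is interior to a long path $p_1,\dots,p_k$;
- the word of $v$, if its component in $Z$ does not meet $B$.

These labels have the required properties. The word of an end gives the length of its path and all types along it. The label $c_H^{t+2}(p_1)$ gives the colors $c_H^{t+1}$ of both $p_k$ and the neighbor of $p_1$ in $B$, and so it also gives $\lambda^t(p_2)$. An interior label at time $t+1$ gives all labels on its path at time $t$. Kernel vertices other than ends of long paths have the same neighbors in $H$ as in $Z$. In the third case, the words of neighbors are shifts of the word of $v$.

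The labels $\lambda^T$ occur equally often in the two graphs. For kernel vertices this is Step 5, and for words it is Lemma A.2. For interior vertices it holds because each long path has two ends, and the color $c_H^{T+1}$ of either end determines all its interior labels. Hence the WL colors $c_Z^T$ on $Z$ occur equally often in the two graphs.

Finally, label each $v\in U$ at time $t$ by the sequence of types on the path from $v$ to its root $z\in Z$, together with $c_Z^t(z)$. A type determines the types of all children, so these labels also have the required properties. Moreover, $c_Z^T(z)$ determines the multiset of time-$T$ labels in the tree rooted at $z$. Thus $G\sim_T\tilde G$. ∎

### A.4 Resolution and rounding

Put $K_0=(N\kappa)^{C_0}$.

**Proof of the lower bound in Theorem 3.2.** Graphs of different sizes are at distance at least $1$. For featureless graphs of equal size that are separated by $T$ iterations, Proposition A.4 shows that every residual is at least $1/K_0$. Hence $\delta\ge1/(NK_0)$. ∎

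**Proof of Theorem 3.3.** Choose $C$ so that $K\ge16N^3K_0$. Since $\rho<1$, both graphs have the same number $n$ of vertices. An optimal $S$ has residual at most $n\rho<1/(2K_0)$, and feature cost at most $n\rho$.

Let $\theta=8n^2K_0\rho$. Link two vertices of $U$ when their features are within distance $\theta$, and color $U$ by the connected components of this relation. Vertices of different colors have features more than $\theta$ apart. The leak is therefore at most $1/(8nK_0)$, and it is zero if $\rho=0$.

Lemma A.2 gives a matrix that respects this coloring and has residual less than $1/K_0$. By Proposition A.4, the colored graphs are not separated by $T$ iterations. Replace all features in each color class by the feature of one of its members. The resulting graphs are not separated by $T$ iterations either, and each feature has moved by at most $2n\theta\le K\rho$. ∎
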